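# Tight Analysis of Momentum with and without Clipping for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods find an $\epsilon$-stationary point of a non-convex function with Lipschitz gradient and Hessian in $O(\epsilon^{-7/4})$ gradient evaluations once they are given a safeguard, such as negative curvature exploitation or adaptive restarts. Jin, Netrapalli and Jordan (2018) asked whether standard accelerated gradient descent needs one. We show that it does, and that the complexity without a safeguard is exactly $\Theta(\epsilon^{-15/8})$. The heavy ball method and Nesterov's method attain this rate with constant parameters. The matching lower bound holds for every deterministic schedule of non-negative step sizes and momentum weights, with arbitrary memory and arbitrary averaging. We also show that clipping the momentum is enough to recover $O(\epsilon^{-7/4})$. This remains true when the smoothness constants grow with the gradient norm, and for small $\epsilon$ the bound does not depend on their growth rates. The analysis of clipping rests on a time-shifted form of the Lyapunov function of Zhang, Jin, Fang and Wang (2020).

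## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is non-convex and is accessed through its gradient. The goal is a point with $\|\nabla F(x)\|\le\epsilon$, and the cost is the number of gradient evaluations.

Gradient descent needs $O(\epsilon^{-2})$ evaluations when $\nabla F$ is Lipschitz. If the Hessian is Lipschitz too, momentum lowers the exponent to $7/4$ (Carmon et al., 2017; Jin et al., 2018; Li and Lin, 2023). These algorithms monitor the trajectory and interrupt the momentum when a test fails. Jin et al. (2018) asked whether their interruption, negative curvature exploitation, is necessary. They suggested two ways to remove it: a better analysis of the standard method, or another discretization whose energy decreases even in very non-convex regions.

The following definition describes momentum without a safeguard.

**Definition 1.1.** A *scheduled momentum method* is given by numbers $a_{t,s}\ge0$, $0\le s\le t$. It queries the gradient at the points
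$$x_{t+1}=x_t-\sum_{s=0}^{t}a_{t,s}\nabla F(x_s).\tag{2}$$
The numbers $a_{t,s}$ are deterministic. They may depend on $\epsilon$, the dimension, the horizon and all constants of the function class, but not otherwise on $F$.

This class contains the heavy ball method and Nesterov's method with any non-negative time-varying parameters. It also contains quasi-hyperbolic momentum (Ma and Yarats, 2019), sums of several momentum buffers, long-step schedules, and momentum resets at prescribed times.

Two questions arise. How fast is the best method in this class? If it misses the exponent $7/4$, how little must be added to it?

We answer both, starting from the work of Zhang et al. (2020a) on clipping. They analyze clipped momentum by adding a truncated kinetic energy to $F$, and obtain the rate $\epsilon^{-2}$. Their kinetic energy is a multiple of the inner product of the momentum with its clipped version. We advance one of these two factors by a single time step. The second-order error in the energy balance then almost cancels, and the remaining error is cubic in the step length. Clipping keeps this cubic error below the friction. Our lower bound shows that without clipping the error really occurs: a method that moves fast enough can be made to gain energy. Our contributions are as follows.

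- We prove that the heavy ball method with clipped momentum has complexity $O(\epsilon^{-7/4})$. It uses constant parameters, one gradient per step, and no function values or restarts. The result holds under generalized smoothness.
- We prove that the unmodified heavy ball and Nesterov iterations, with an averaged output, have complexity $O(\epsilon^{-15/8})$.
- We prove a matching $\Omega(\epsilon^{-15/8})$ lower bound for all scheduled momentum methods. So the first route proposed by Jin et al. (2018) cannot succeed with deterministic parameters, while clipping realizes the second.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces. We put $\operatorname{clip}_\gamma(m)=\min(1,\gamma/\|m\|)\,m$, with $\operatorname{clip}_\gamma(0)=0$. The symbols $O,\Omega,\Theta$ hide universal constants when the problem parameters are displayed. A constraint of the form $\gamma\le1/0$ is void.

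### 1.1 Related Work

**Acceleration for Non-convex Optimization.** The exponent $7/4$ was obtained, with logarithmic factors, by Agarwal et al. (2017), Carmon et al. (2017) and Jin et al. (2018). Li and Lin (2023) removed the logarithm by adaptive restarts. Marumo and Takeda (2024) gave a parameter-free method. We borrow two tools from their analysis: a trapezoid inequality and a bound on the gradient at an averaged point.

Several recent papers dispense with restarts. Okamura et al. (2024) treat the heavy ball differential equation. Hermant et al. (2026) treat Nesterov momentum with *random* parameters. Ushiyama and Sato (2026) discretize a newly designed differential equation. We know of no earlier exponent below $2$ for the deterministic heavy ball or Nesterov iteration on this class, and of no earlier lower bound separating them from $7/4$.

**Clipping Techniques.** Zhang et al. (2020b) introduced $(L_0,L_1)$-smoothness. Zhang et al. (2020a) proved that clipped momentum has complexity $O(\Delta L_0\epsilon^{-2})$ for small $\epsilon$, independently of $L_1$. They clip the step and store the unclipped momentum. We store the clipped momentum, as Mai and Johansson (2021) do. Bounded increments also appear in online-to-non-convex conversion (Cutkosky et al., 2023). There Patitucci et al. (2025) reach $O(\epsilon^{-7/4})$ under global smoothness, using optimistic updates with extrapolated gradients. Xie et al. (2024) study trust region methods when the Lipschitz constant of the Hessian grows with the gradient.

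**Lower Bounds.** For general deterministic first-order methods, Carmon et al. (2021) proved $\Omega(\epsilon^{-12/7})$, and Zhou (2026) reports $\Omega(\epsilon^{-7/4})$. Methods with predetermined coefficients were studied in the convex setting by Arjevani and Shamir (2016). Goujaud et al. (2023) used cycles to rule out acceleration of the constant-parameter heavy ball method on strongly convex functions.

Our construction starts from a one-sided version of the chain of Carmon et al. (2020). It also raises the function between query points, a device used in one dimension by Chewi et al. (2023). The new step is to combine the two so that an arbitrary schedule gains energy. The 2026 preprints are cited for context only, and none of our proofs depends on them.

## 2 Assumptions & Comparisons of Results

### 2.1 Assumptions

Throughout, $F$ is twice continuously differentiable, $\Delta,L_0,M_0>0$, and $L_1,M_1\ge0$.

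**Assumption 2.1.** $F(x_0)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption 2.2.** $\|\nabla^2F(x)\|\le L_0+L_1\|\nabla F(x)\|$ for every $x$.

**Assumption 2.3.** On every closed ball $\mathcal B$, the Hessian is Lipschitz with constant $M_0+M_1\max_{\mathcal B}\|\nabla F\|$.

**Remark 2.4.** For $F\in C^3$, Assumption 2.3 is equivalent to $\|\nabla^3F\|\le M_0+M_1\|\nabla F\|$. Assumptions 2.2 and 2.3 hold, for example, for $\cosh x$ and for all univariate polynomials. We call $L_1=M_1=0$ the *standard setting*. It is the usual class of functions with Lipschitz gradient and Hessian.

We use one length scale and two dimensionless quantities:
$$r=\sqrt{\frac{\epsilon}{M_0}},\qquad N=\frac{\Delta}{r\epsilon}=\Delta M_0^{1/2}\epsilon^{-3/2},\qquad \Lambda=\frac{L_0}{\sqrt{M_0\epsilon}}.$$

### 2.2 Comparisons of Results

Table 1 lists the leading terms as $\epsilon\to0$.

**Table 1.** Gradient complexities in the standard setting.

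| Algorithm | Safeguard | Complexity |
|---|---|---|
| Gradient descent | none | $O(\Delta L_0\epsilon^{-2})$ |
| Zhang et al. (2020a)† | clipping | $O(\Delta L_0\epsilon^{-2})$ |
| Jin et al. (2018) | negative curvature steps | $O(\Delta L_0^{1/2}M_0^{1/4}\epsilon^{-7/4})$, up to logarithms |
| Li and Lin (2023) | adaptive restarts | $O(\Delta L_0^{1/2}M_0^{1/4}\epsilon^{-7/4})$ |
| Momentum clipping (Theorem 3.1)‡ | clipping | $O(\Delta L_0^{1/2}M_0^{1/4}\epsilon^{-7/4})$ |
| Heavy ball, Nesterov (Theorem 3.2) | none | $O(\Delta^{5/4}M_0^{5/8}\epsilon^{-15/8})$ |
| All scheduled methods (Theorem 3.5) | none | $\Omega(\Delta^{5/4}M_0^{5/8}\epsilon^{-15/8})$ |

† Allows $L_1>0$ and does not use Assumption 2.3.
‡ Allows $L_1,M_1>0$.

The last two rows agree in every parameter. Momentum alone therefore gains a factor $\epsilon^{-1/8}$ over the gradient descent bound, and clipping gains a second factor $\epsilon^{-1/8}$. The second gain occurs even though the function is globally smooth and the gradients are exact.

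## 3 General Analysis of Momentum

Algorithm 1 contains the three methods that we analyze. Its output rule does not affect the iterates and needs no further oracle calls.

> **Algorithm 1: Momentum with optional clipping**
>
> **Input:** initial point $x_0$, step size $\eta$, momentum $\beta$, radius $\gamma\in(0,\infty]$, look-ahead $\nu\in\{0,1\}$, positive integers $K,J$.
>
> 1. Set $v_0=0$ and $T=2KJ$.
> 2. For $t=0,\dots,T-1$, set
> $$y_t=x_t-\nu\beta v_t,\qquad m_{t+1}=\beta v_t+\eta\nabla F(y_t),$$
> $$v_{t+1}=\operatorname{clip}_\gamma(m_{t+1}),\qquad x_{t+1}=x_t-v_{t+1}.$$
> 3. Choose $s\in\{0,2K,\dots,T-2K\}$ minimizing the path length $\ell_s=\sum_{i=1}^{2K}\|v_{s+i}\|$.
> 4. Return $\bar y_s=\sum_{i=1}^{2K-1}w_iy_{s+i}$, where $w_i=\min(i,2K-i)/K^2$.

The weights $w_i$ sum to one. The three cases are:

- **Momentum Clipping.** Take $\nu=0$ and $\gamma<\infty$.
- **Heavy Ball.** Take $\nu=0$ and $\gamma=\infty$. Then $x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta\nabla F(x_t)$.
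- **Nesterov's Method.** Take $\nu=1$ and $\gamma=\infty$. Then $y_t=x_t+\beta(x_t-x_{t-1})$ and $x_{t+1}=y_t-\eta\nabla F(y_t)$.

The last two are scheduled momentum methods. For Nesterov's method, the query points satisfy $y_{t+1}=y_t-\eta\nabla F(y_t)-\beta v_{t+1}$, which has the form (2).

### 3.1 Main Results

In all three cases we take
$$\beta=1-\frac1K,\qquad \eta=\frac{5}{K^2\sqrt{M_0\epsilon}},\qquad J=\lfloor40N\rfloor+1.\tag{3}$$
The number of gradient evaluations is then $T=O(K(N+1))$. The methods differ in how small $K$ may be.

**Theorem 3.1. [Convergence with clipping]** Let Assumptions 2.1–2.3 hold. Run Algorithm 1 with $\nu=0$ and the parameters (3). Its output satisfies $\|\nabla F(\bar y_s)\|\le\epsilon$ provided that
$$K\ge\max\{5,\sqrt{20\Lambda}\},\qquad r\le\gamma\le\min\left\{\frac{Kr}{5},\ \frac1{20L_1},\ \frac1{K\sqrt{5M_1}}\right\}.\tag{4}$$

Take the smallest admissible $K$. Then $K^2r^2=O(r^2+L_0r/M_0)$ tends to zero with $\epsilon$, so $\gamma=r$ satisfies (4) for all small $\epsilon$. The complexity is
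$$O(N\sqrt\Lambda)=O\big(\Delta L_0^{1/2}M_0^{1/4}\epsilon^{-7/4}\big).$$
The constants $L_1$ and $M_1$ only determine how small $\epsilon$ must be. The parameters $\eta,\beta,\gamma$ do not depend on $\Delta$.

**Theorem 3.2. [Convergence without clipping]** Let Assumptions 2.1–2.3 hold with $L_1=M_1=0$. Run Algorithm 1 with $\gamma=\infty$ and the parameters (3).

(a) If $\nu=0$ and $K\ge\max\{5,\sqrt{20\Lambda},6N^{1/4}\}$, then $\|\nabla F(\bar y_s)\|\le\epsilon$.

(b) If $\nu=1$ and $K\ge\max\{5,(20\Lambda)^{2/3},6N^{1/4}\}$, then $\|\nabla F(\bar y_s)\|\le2\epsilon$.

As $\epsilon\to0$, the quantities $\Lambda^{1/2}$, $\Lambda^{2/3}$ and $N^{1/4}$ grow like $\epsilon^{-1/4}$, $\epsilon^{-1/3}$ and $\epsilon^{-3/8}$. The last one dominates, so both methods have complexity
$$O(N^{5/4})=O\big(\Delta^{5/4}M_0^{5/8}\epsilon^{-15/8}\big).$$

### 3.2 Proof Sketch

Complete proofs are in Appendices A and B.

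**Proof sketch of Theorem 3.1.** After rescaling, the Lyapunov function of Zhang et al. (2020a) is $F(x_t)$ plus a multiple of
$$\langle m_t,\operatorname{clip}_\gamma(m_t)\rangle=\min\big(\|m_t\|^2,\gamma\|m_t\|\big).$$
Their analysis needs the effective step size $\eta/(1-\beta)$ to be $O(1/L_0)$. Acceleration needs it to be about $K$ times larger. We therefore use
$$G_t=F(x_t)+\frac{\beta}{(1+\beta)\eta}\,\langle m_{t+1},v_t\rangle,\tag{5}$$
in which the unclipped factor is one step ahead of the clipped one.

**Lemma 3.3.** Under the hypotheses of Theorem 3.1, for every $t\ge0$,
$$G_t-G_{t+1}\ge\frac{1}{4K\eta}\min\big(\|m_{t+1}\|^2,\gamma\|m_{t+1}\|\big),\qquad G_t\ge F^*+\frac{\|v_t\|^2}{10\eta}.$$

The shift reduces the second-order error by a factor of order $K$. When the gradient is large, the decrease is linear in $\|m_{t+1}\|$ and pays for the terms containing $L_1$ and $M_1$. Summing over $t$ shows that some block has a short path. The next lemma turns such a block into a stationary point.

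**Lemma 3.4.** Under the hypotheses of Theorem 3.1, if $\ell_s<r$ then $\|\nabla F(\bar y_s)\|\le\epsilon$.

**Proof sketch of Theorem 3.2.** Lemma 3.3 gives $\|v_t\|^2\le10\eta\Delta$. If $K\ge6N^{1/4}$, the steps are therefore shorter than the largest admissible radius $Kr/5$. Clipping at that radius never acts, and part (a) follows from Theorem 3.1. Part (b) uses a similar energy, with $F$ evaluated halfway between $x_t$ and $y_t$.

### 3.3 Lower Bounds and Discussions

**Theorem 3.5. [Lower bound for scheduled momentum]** There are universal constants $c,C>0$ with the following property. Let $\Delta,L_0,M_0,\epsilon$ satisfy $N\ge C$ and $\Lambda\ge C$. Then there is a dimension $d\le N$ such that, for every scheduled momentum method started at $x_0=0$, some $F\in C^\infty(\mathbb R^d)$ satisfies Assumptions 2.1–2.3 with $L_1=M_1=0$ and
$$\|\nabla F(x)\|>\epsilon\quad\text{for all }x\in\operatorname{span}\{\nabla F(x_0),\dots,\nabla F(x_T)\}$$
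whenever
$$T\le c\,\min\big\{\Delta L_0\epsilon^{-2},\ \Delta^{5/4}M_0^{5/8}\epsilon^{-15/8}\big\}.$$

The proof is in Appendix C. We describe it here in units where $\epsilon$ and $M_0$ have order one.

Put $\sigma\approx\min(\Lambda,N^{1/4})$, and run the method on a chain with about $N$ links. If it needs more than a small multiple of $N\sigma$ steps, the chain is the hard function.

Otherwise the schedule has a long stretch in which it crosses links quickly. We cut the chain and attach a slope of size $\sigma^2$, placed so that the method reaches it at the start of that stretch. On the slope the iterates skip at least half of the cells of length $\sigma$. In each skipped cell we raise the function by a multiple of $\sigma^3$, which keeps the third derivative bounded and changes no observed gradient. After an initial loss of order $\sigma^4$, the method moves uphill. The height it gains pays for all the remaining steps.

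**Tightness.** For fixed $\Delta,L_0,M_0$ and small $\epsilon$, Theorems 3.2 and 3.5 show that the complexity of scheduled momentum is $\Theta(\Delta^{5/4}M_0^{5/8}\epsilon^{-15/8})$. Constant parameters are optimal within the class. No choice of averaging helps, since the whole span is free of $\epsilon$-stationary points.

**Poor Initialization.** If $N\ge\Lambda^4$, the lower bound is $\Omega(\Delta L_0\epsilon^{-2})$. So for a large enough initial gap, no schedule improves on gradient descent by more than a constant factor. The bound of Theorem 3.1 is linear in $\Delta$ and keeps its advantage.

**Gradient Restarts.** All gradients observed on the hard function have non-positive coordinates, and all steps have non-negative coordinates. The gradient test of O'Donoghue and Candès (2015) restarts when a step has positive inner product with the gradient, so it never fires. Theorem 3.5 therefore also covers the heavy ball and Nesterov methods equipped with this test.

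## 4 Conclusion

We have determined the complexity of deterministic momentum without safeguards on functions with Lipschitz gradient and Hessian. Its exponent is $15/8$. Clipping the momentum lowers the exponent to $7/4$, also under generalized smoothness.

Three questions remain open here. Firstly, our lower bound uses $a_{t,s}\ge0$, and we do not know whether predetermined coefficients of both signs can do better. Secondly, the hard function depends on the coefficients, so the bound does not apply to random schedules. It would be interesting to know how little randomness suffices to beat it. Finally, Lemma 3.3 uses the fact that the stored momentum is clipped. We have not proved acceleration for the variant that stores it unclipped.

## Appendix A: Properties of Generalized Smooth Functions

**Lemma A.1.** Let Assumptions 2.2 and 2.3 hold. Let $\mathcal B$ be the closed ball with center $x$ and radius $\rho$, where $L_1\rho\le1/2$. Put
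$$B=2(\|\nabla F(x)\|+L_0\rho),\qquad \bar L=L_0+L_1B,\qquad \bar M=M_0+M_1B.$$
Then for every $y\in\mathcal B$,
$$F(y)-F(x)\le\langle\nabla F(x),y-x\rangle+\frac{\bar L}{2}\|y-x\|^2,\tag{6}$$
$$F(y)-F(x)\le\frac12\langle\nabla F(x)+\nabla F(y),y-x\rangle+\frac{\bar M}{12}\|y-x\|^3,\tag{7}$$
$$\|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|\le\frac{\bar M}{2}\|y-x\|^2.\tag{8}$$

**Proof.** Let $B'=\max_{\mathcal B}\|\nabla F\|$. Integrating the Hessian along a radius gives $B'\le\|\nabla F(x)\|+\rho(L_0+L_1B')$, so $B'\le B$. On $\mathcal B$ the Hessian is therefore bounded by $\bar L$ and is $\bar M$-Lipschitz. Taylor's formula gives (6) and (8).

For (7), put $h(\tau)=F(x+\tau(y-x))$. Integration by parts gives
$$h(1)-h(0)-\frac{h'(0)+h'(1)}2=\int_0^1\Big(\frac12-\tau\Big)\Big(h''(\tau)-h''\big(\tfrac12\big)\Big)d\tau.$$
The right side is at most $\bar M\|y-x\|^3\int_0^1(\tau-\frac12)^2d\tau=\frac{\bar M}{12}\|y-x\|^3$. ∎

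## Appendix B: Proof of Theorems

Write $\theta=1-\beta=1/K\le1/5$. The choice (3) gives the identities
$$\eta L_0=\frac{5\Lambda}{K^2},\qquad \eta M_0=\frac{5}{K^2r},\qquad \eta\Delta=\frac{5Nr^2}{K^2},\qquad \frac{r}{\eta K^2}=\frac\epsilon5.\tag{9}$$
In the analysis we let the recursion of Algorithm 1 run for all $t\ge0$.

### B.1 Proof of Theorem 3.1

Here $y_t=x_t$. By (4) and (9),
$$\eta L_0\le\frac14,\qquad L_1\gamma\le\frac1{20},\qquad \eta M_0\gamma\le\theta,\qquad M_1\gamma^2\le\frac{\theta^2}5.\tag{10}$$

**Proof of Lemma 3.3.** Fix $t$ and abbreviate
$$g=\nabla F(x_t),\quad g^+=\nabla F(x_{t+1}),\quad v=v_t,\quad v^+=v_{t+1},\quad m=m_{t+1}.$$
Put
$$D=\langle m,v^+\rangle=\|m\|\|v^+\|=\min(\|m\|^2,\gamma\|m\|),\qquad \lambda=\frac{\theta}{1+\beta}\ge\frac\theta2.$$
Note that $\|v^+\|^2\le D$.

*Step 1: the energy balance.* Apply Lemma A.1 with center $x_t$ and radius $\gamma$. Adding $\lambda$ times (6) to $1-\lambda$ times (7) gives
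$$F(x_{t+1})-F(x_t)\le-\frac{\langle g+\beta g^+,v^+\rangle}{1+\beta}+\mathcal R,\qquad \mathcal R=\frac{\lambda\bar L}{2}\|v^+\|^2+\frac{\bar M}{12}\|v^+\|^3.$$
Substitute $\eta g=m-\beta v$ and $m_{t+2}=\beta v^++\eta g^+$ into (5). The terms containing $g^+$ cancel, and
$$
\begin{aligned}
(1+\beta)\eta\,(G_{t+1}-G_t-\mathcal R)&\le-\langle m-\beta v,v^+\rangle+\beta^2\|v^+\|^2-\beta\langle m,v\rangle\\
&=-(1-\beta^2)\|v^+\|^2-\langle m-v^+,v^++\beta v\rangle.
\end{aligned}
$$
There are two cases.

- If $\|m\|\le\gamma$, then $m-v^+=0$.
- If $\|m\|>\gamma$, then $m-v^+$ is a positive multiple of $v^+$, and $\|v^+\|=\gamma\ge\|v\|$.

In both cases $\langle m-v^+,v^++\beta v\rangle\ge\theta\langle m-v^+,v^+\rangle$. Since $1-\beta^2\ge\theta$, we obtain
$$G_{t+1}-G_t\le-\frac{\lambda D}{\eta}+\mathcal R.\tag{11}$$

*Step 2: the remainder.* We have $\eta\|g\|\le\|m\|+\gamma$. So the constant $B$ of Lemma A.1 satisfies $\eta B\le2\|m\|+\frac52\gamma$, and hence $\eta B\|v^+\|^2\le5\gamma D$. By (10),
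$$
\begin{aligned}
\eta\mathcal R&\le\Big[\frac\lambda2(\eta L_0+5L_1\gamma)+\frac1{12}(\eta M_0\gamma+5M_1\gamma^2)\Big]D\\
&\le\Big[\frac\lambda4+\frac{\theta+\theta^2}{12}\Big]D\le\frac\lambda2D.
\end{aligned}
$$
With (11), this gives $G_t-G_{t+1}\ge\theta D/(4\eta)$, which is the first claim.

*Step 3: the lower bound on $G_t$.* Let $\rho=\|v\|\le\gamma$. Apply (6), on the ball of radius $\rho$, to a step of length $\rho$ in the direction $-g$ (in any direction if $g=0$). This gives
$$
\begin{aligned}
F^*&\le F(x_t)-\rho\|g\|+\frac{\rho^2}2\big(L_0+2L_1\|g\|+2L_1L_0\rho\big)\\
&\le F(x_t)-\frac12\rho\|g\|+L_0\rho^2.
\end{aligned}
$$
Since $\frac45\le\beta<1$, we have $\frac\beta{1+\beta}\le\frac12$ and $\frac{\beta^2}{1+\beta}\ge\frac{16}{45}$. Therefore
$$G_t\ge F(x_t)-\frac12\rho\|g\|+\frac{16\rho^2}{45\eta}\ge F^*+\Big(\frac{16}{45}-\frac14\Big)\frac{\rho^2}{\eta}\ge F^*+\frac{\rho^2}{10\eta}.\qquad∎$$

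**Proof of Lemma 3.4.** Since $\ell_s<r\le\gamma$, none of $v_{s+1},\dots,v_{s+2K}$ is clipped. Hence $\eta\nabla F(y_{s+i})=v_{s+i+1}-\beta v_{s+i}$ for $1\le i<2K$. Using $w_0=w_{2K}=0$, we get
$$\eta\sum_iw_i\nabla F(y_{s+i})=\sum_{i=1}^{2K}(w_{i-1}-\beta w_i)v_{s+i}.$$
Now $|w_{i-1}-\beta w_i|\le K^{-2}+\theta K^{-1}=2K^{-2}$. By (9),
$$\Big\|\sum_iw_i\nabla F(y_{s+i})\Big\|\le\frac{2r}{\eta K^2}=\frac25\epsilon.\tag{12}$$

The averaged points lie within distance $r$ of each other, and hence of $\bar y_s$. Apply (8) with center $\bar y_s$ and radius $r$, and average with the weights $w_i$. The linear terms cancel, so
$$\|\nabla F(\bar y_s)\|\le\frac25\epsilon+\frac{M_0r^2}2+M_1r^2\|\nabla F(\bar y_s)\|+M_1L_0r^3.$$
Here $M_0r^2=\epsilon$. By (9) and (10),
$$M_1r^2\le\frac1{125},\qquad M_1L_0r^3\le\frac{1}{5K^2}\cdot\frac{r}{4\eta}=\frac{\epsilon}{100}.$$
Thus $\frac{124}{125}\|\nabla F(\bar y_s)\|\le0.91\epsilon$, and the lemma follows. ∎

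**Proof of Theorem 3.1.** Since $G_0=F(x_0)$, Lemma 3.3 and (9) give
$$\sum_{t=1}^T\|v_t\|^2\le4K\eta\Delta=\frac{20Nr^2}{K}.\tag{13}$$
By the Cauchy–Schwarz inequality, a block with $\ell_s\ge r$ contributes at least $r^2/(2K)$ to this sum. There are thus at most $40N<J$ such blocks. The selected block has $\ell_s<r$, and Lemma 3.4 applies. ∎

### B.2 Proof of Theorem 3.2

Put $\gamma_0=Kr/5$. From $K^4\ge1296N$ and (9),
$$10\eta\Delta=\frac{50Nr^2}{K^2}<\gamma_0^2,\qquad \eta M_0\gamma_0=\theta.\tag{14}$$

**Proof of part (a).** Run Algorithm 1 with radius $\gamma_0$, which satisfies (4). Lemma 3.3 gives $\|v_t\|^2\le10\eta\Delta<\gamma_0^2$ for every $t$. A clipped step would have length exactly $\gamma_0$, so no step is clipped. This run therefore coincides with the run with $\gamma=\infty$, and Theorem 3.1 applies. ∎

**Proof of part (b).** The condition $K\ge(20\Lambda)^{2/3}$ gives $\eta L_0\le\sqrt\theta/4$. Define
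$$z_t=x_t-\frac\beta2v_t,\qquad E_t=F(z_t)+\frac{\beta^2}{2\eta}\|v_t\|^2.$$
This is a shifted form of the Hamiltonian of Jin et al. (2018). We prove by induction on $t$ that
$$E_t-E_{t+1}\ge\frac{\theta}{4\eta}\|v_{t+1}\|^2.\tag{15}$$

Write $v^+=v_{t+1}$, $u=\beta v_t$ and $\delta=\eta\nabla F(y_t)=v^+-u$. Then $z_{t+1}=y_t-a$ and $z_t=y_t+b$, where
$$a=\delta+\frac\beta2v^+,\qquad b=\frac u2=\frac{v^+-\delta}{2}.$$
It follows that
$$a+b=\frac\delta2+\Big(1-\frac\theta2\Big)v^+,\qquad a-b=\frac32\delta-\frac\theta2v^+.$$

*Step 1: the displacements are short.* By the induction hypothesis, $E_t\le E_0=F(x_0)$. Hence $\|u\|\le\rho:=\sqrt{2\eta\Delta}$ and $F(z_t)-F^*\le\Delta$. The latter implies $\|\nabla F(z_t)\|^2\le2L_0\Delta$. Therefore
$$\|\delta\|\le\eta\sqrt{2L_0\Delta}+\frac{\eta L_0\rho}{2}=\rho\Big(\sqrt{\eta L_0}+\frac{\eta L_0}2\Big)\le\rho.$$
So $\|v^+\|\le2\rho$, and $\|a\|,\|b\|\le2\rho\le\gamma_0$ by (14).

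*Step 2: the energy balance.* Expand $F$ to second order at $y_t$, and use
$$\langle\delta,a+b\rangle=\|\delta\|^2+\frac12\big(\|v^+\|^2-\|u\|^2\big)-\frac\theta2\langle\delta,v^+\rangle.$$
This gives
$$
\begin{aligned}
\eta(E_{t+1}-E_t)\le{}&-\|\delta\|^2-\frac{1-\beta^2}{2}\|v^+\|^2+\frac\theta2\|\delta\|\|v^+\|\\
&+\frac{\eta L_0}{2}\|a-b\|\|a+b\|+\frac{\eta M_0}{6}\big(\|a\|^3+\|b\|^3\big).
\end{aligned}
$$
The three positive terms satisfy
$$\frac\theta2\|\delta\|\|v^+\|\le\frac\theta2\|\delta\|^2+\frac\theta8\|v^+\|^2,$$
$$\frac{\eta L_0}{2}\|a-b\|\|a+b\|\le\frac{\sqrt\theta}{8}\big(\|\delta\|^2+2\|\delta\|\|v^+\|+\theta\|v^+\|^2\big)\le\frac14\|\delta\|^2+\frac\theta4\|v^+\|^2,$$
$$\frac{\eta M_0}{6}\big(\|a\|^3+\|b\|^3\big)\le\frac\theta6\big(\|a\|^2+\|b\|^2\big)\le\frac{5\theta}{12}\|\delta\|^2+\frac\theta6\|v^+\|^2.$$
Since $\theta\le1/5$, the total coefficient of $\|\delta\|^2$ is negative. The total coefficient of $\|v^+\|^2$ is at most
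$$\Big(-\frac9{10}+\frac18+\frac14+\frac16\Big)\theta\le-\frac\theta4.$$
This proves (15).

*Step 3: averaging.* Summing (15) gives (13), so the selected block has $\ell_s<r$. The derivation of (12) applies unchanged. For $1\le i'<i<2K$,
$$y_{s+i}-y_{s+i'}=-\sum_{i'<h\le i}v_{s+h}-\beta v_{s+i}+\beta v_{s+i'},$$
and this vector has norm at most $2r$. Consequently
$$\sum_iw_i\|y_{s+i}-\bar y_s\|^2=\frac12\sum_{i,i'}w_iw_{i'}\|y_{s+i}-y_{s+i'}\|^2\le2r^2.$$
Averaging (8), with $\bar M=M_0$, gives $\|\nabla F(\bar y_s)\|\le\frac25\epsilon+M_0r^2\le2\epsilon$. ∎

## Appendix C: Details of the Lower Bound in Section 3.3

We first prove a normalized statement, and rescale it in Section C.4.

**Proposition C.1.** There is a universal constant $C_0\ge1$ with the following property. Let $\sigma\ge1$ and $q>\sigma^4$ be integers, and put $n=3q$ and $T=\lfloor q\sigma/8\rfloor$. For every scheduled momentum method started at $0$, there is $f\in C^\infty(\mathbb R^n\times\mathbb R^n)$ such that:

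1. $\|\nabla^2f\|\le C_0\sigma$, $\|\nabla^3f\|\le C_0$, and $f(0)-\inf f\le25q$;
2. the gradients observed at times $0,\dots,T$ lie in $(-\infty,0]^n\times\{0\}$;
3. $\|\nabla f\|\ge1$ on $\mathbb R^n\times\{0\}$.

Fix the method. We write $x^{(i)}$ for the $i$-th coordinate of $x$. When the method runs on a function $f$, we call $-\partial_if(x_t)$ the *force* on coordinate $i$ at time $t$. Define
$$A(t_0,t_1)=\sum_{t_0\le s\le t<t_1}a_{t,s}.$$
Since $a_{t,s}\ge0$, we have $A(t_0,t_2)\ge A(t_0,t_1)+A(t_1,t_2)$ for $t_0\le t_1\le t_2$. Two more facts follow directly from (2).

- **(F1)** Suppose the force on a coordinate is non-negative before time $t_0$ and at least $\kappa\ge0$ during $[t_0,t_1)$. Then the coordinate increases by at least $\kappa A(t_0,t_1)$ between times $t_0$ and $t_1$.
- **(F2)** Suppose the force is zero before time $t_0$ and at most $1$ during $[t_0,t_1)$. Then the coordinate is at most $A(t_0,t_1)$ at time $t_1$.

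### C.1 The chain

Fix a non-decreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Put
$$\Psi(z)=S(z-1),\qquad \Phi(z)=\int_{-\infty}^zS(u+2)S(3-u)\,du.$$
Then $0\le\Phi\le5$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-1,2]$. With the convention $\Psi(x^{(0)})=1$, define for $k\le n$
$$H_k(x)=-\sum_{i=1}^k\Psi(x^{(i-1)})\Phi(x^{(i)}),\qquad x\in\mathbb R^n.$$
For $i\le k$,
$$-\partial_iH_k(x)=\Psi(x^{(i-1)})\Phi'(x^{(i)})+\mathbf 1_{i<k}\,\Psi'(x^{(i)})\Phi(x^{(i+1)})\ge0.\tag{16}$$

Run the method on $H_n$. By (16), every coordinate is non-decreasing in time. Let $p_0=0$, and let $p_i$ be the first time at which $x_t^{(i)}>1$, or $\infty$ if there is none. *The times $p_i$ always refer to this run.*

**Lemma C.2.** Let $i\ge1$ and $p_i<\infty$. Then:

(a) $p_{i-1}<p_i$ and $A(p_{i-1},p_i)>1$;

(b) $\Psi(x_t^{(i-1)})=1$ for all $t\ge p_i$.

**Proof.** For $t<p_i$ we have $x_t^{(i)}\in[0,1]$, so the force on coordinate $i$ equals $\Psi(x_t^{(i-1)})\le1$. It vanishes if also $t<p_{i-1}$. The coordinate therefore stays at zero through time $p_{i-1}$, and (a) follows from (F2).

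We prove (b) by induction on $i$. It holds for $i=1$ by convention. Let $i\ge2$, and suppose that $x_{p_i}^{(i-1)}<2$. By the induction hypothesis and (16), the force on coordinate $i-1$ is at least $1$ during $[p_{i-1},p_i)$. Then (F1) and (a) give $x_{p_i}^{(i-1)}>1+1$, a contradiction. So $x_{p_i}^{(i-1)}\ge2$, and (b) follows by monotonicity. ∎

### C.2 The steep slope

The next lemma is the main step.

**Lemma C.3.** There exist $k\in\{1,\dots,n\}$ and $W\in C^\infty(\mathbb R)$, vanishing on $(-\infty,1]$, with the following properties. Let $(x_t)$ be the run of the method on $H_k(x)+W(x^{(k)})$.

(a) $W\ge-7q$, $|W''|=O(\sigma)$, and $|W'''|=O(1)$.

(b) All forces at times $0,\dots,T$ are non-negative.

(c) $\Phi'(z)-W'(z)\ge1$ whenever $|z-x_t^{(k)}|<1/3$ for some $t\le T$.

**Proof.** If $p_n>T$, take $k=n$ and $W=0$. Then $x_t^{(n)}\in[0,1]$ for $t\le T$, and all three properties hold. From now on assume $p_n\le T$.

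*Step 1: a stretch where the schedule is fast.* We claim that some integer $j\in[q,2q]$ satisfies
$$|p_i-p_j|\le\frac\sigma2|i-j|\qquad\text{for all }0\le i\le n.\tag{17}$$
Every index $j$ violating (17) lies in an interval $[u,u']\subseteq[0,n]$ with integer endpoints $u<u'$ and $p_{u'}-p_u>\frac\sigma2(u'-u)$. Among these intervals choose a minimal subfamily with the same union. No point lies in three of its members, so $\sum(p_{u'}-p_u)\le2p_n\le2T$ over the subfamily. The number of violating indices is thus at most
$$\sum(u'-u+1)\le2\sum(u'-u)\le\frac{8T}{\sigma}\le q.$$
The interval $[q,2q]$ contains $q+1$ integers, which proves the claim. Fix such a $j$ and put $k=j-\sigma\ge1$.

*Step 2: attaching the slope.* For $b\ge1$, put $b'=b+\sigma+q\sigma^2$ and
$$\Gamma_b(z)=1+\sigma^2\Big[S\Big(\frac{z-b}{\sigma}\Big)-S\Big(\frac{z-b'}{\sigma}\Big)\Big].$$
Then $1\le\Gamma_b\le2\sigma^2$. Moreover, $\Gamma_b=1$ outside $(b,b'+\sigma)$, and $\Gamma_b=1+\sigma^2$ on the *steep interval* $[b+\sigma,b']$.

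Let $W_b=0$ on $(-\infty,1]$ and $W_b'=\Phi'-\Gamma_b$ on $[0,\infty)$. These prescriptions agree on $[0,1]$, so $W_b$ is smooth. Run the method on $H_k(x)+W_b(x^{(k)})$, and write $z_t=z_t(b)$ for its $k$-th coordinate.

This run agrees with the run on $H_n$ through time $p_k$. Indeed, before that time all coordinates $i\ge k$ are at most $1$, so the two gradients coincide. The coordinates $i<k$ receive non-negative forces at all times by (16). Lemma C.2(b) therefore gives $\Psi(x_t^{(k-1)})=1$ for $t\ge p_k$ in the new run as well. By induction on $t\ge p_k$, we have $z_t>1$, and the force on coordinate $k$ is $\Gamma_b(z_t)\ge1$. In particular all forces are non-negative, and $z_t$ is non-decreasing.

*Step 3: timing the arrival.* The map $b\mapsto z_{p_j}(b)$ is continuous, and it is bounded above by $2\sigma^2A(0,p_j)$. By (F1) and Lemma C.2(a),
$$z_{p_j}(1)>1+A(p_k,p_j)\ge1+\sigma.$$
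The intermediate value theorem gives $b\ge1$ with
$$z_{p_j}(b)=b+\sigma.\tag{18}$$
Fix this $b$. We claim that
$$z_{p_{j+h}}\ge b+\sigma+h\sigma^2\qquad\text{for }h=1,\dots,q.\tag{19}$$
If (19) failed for some $h$, then $z_t$ would lie in the steep interval throughout $[p_j,p_{j+h})$. By (F1), it would advance by at least $\sigma^2A(p_j,p_{j+h})\ge h\sigma^2$, a contradiction.

Combining (17)–(19) with the monotonicity of $z_t$ gives two counts.

- The interval $(1,b)$ is visited only at times in $[p_k,p_j)$, hence at most $\sigma^2/2$ times.
- The interval $(b+\sigma,\,b+\sigma+h\sigma^2)$ is visited only at times in $(p_j,p_{j+h})$, hence at most $h\sigma/2$ times.

*Step 4: raising the unvisited cells.* We call the following disjoint open intervals *cells*:

- the intervals $(i,i+1)\subseteq(1,b)$ with $i$ an integer;
- the $q\sigma$ consecutive intervals of length $\sigma$ that tile the steep interval;
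- the intervals $(b'+\sigma+i,\ b'+\sigma+i+1)$ for integers $i\ge0$.

A cell is *free* if it contains none of $z_0,\dots,z_T$. For each free cell $I=(u,u+w)$, put
$$R_I(z)=6w^3\,S\Big(\frac{3(z-u)}{w}-1\Big),$$
and define $W=W_b+\sum_IR_I$. The sum is locally finite.

Each $R_I$ rises by $6w^3$, and its derivative is supported in the middle third of $I$. Since $w\ge1$, we have $W'=W_b'$ within distance $1/3$ of each of $z_0,\dots,z_T$. Replacing $W_b$ by $W$ therefore changes none of the gradients observed through time $T$. This proves (b). It also proves (c), because $\Phi'-W_b'\ge1$ on $[-1,\infty)$.

We have $|\Gamma_b'|=O(\sigma)$, $|\Gamma_b''|=O(1)$, $|R_I''|=O(w)$ and $|R_I'''|=O(1)$. The cells are disjoint and $w\le\sigma$, so the derivative bounds in (a) hold.

*Step 5: the function stays bounded below.* For $z\ge1$,
$$W(z)\ge U(z):=-\int_1^z\Gamma_b(u)\,du+\sum_IR_I(z).$$
We bound $U$ from left to right.

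- On $[1,b]$, the function $U$ has a net increase across each free cell and loses $1$ across each other cell. It loses at most $1$ on a final incomplete unit interval. So $U\ge-\sigma^2/2-1$ there.
- On $[b,b+\sigma]$ it loses at most $2\sigma^3$. So $U\ge-4\sigma^3$ on $[1,b+\sigma]$.
- At least half of the first $h\sigma$ cells of the steep interval are free. Across these $h\sigma$ cells the gain is at least $3h\sigma^4$ and the loss is at most $2h\sigma^4$. Hence
$$U(b+\sigma+h\sigma^2)\ge h\sigma^4-4\sigma^3\qquad(0\le h\le q).$$
Between two consecutive such points the loss is at most $2\sigma^4$. So $U\ge-6\sigma^4$ on the steep interval.
- On $[b',b'+\sigma]$ the loss is at most $2\sigma^3$. Beyond that point at most $T$ cells are not free. Since $T\le q\sigma^4$, for all $z\ge b'$ we get
$$U(z)\ge q\sigma^4-6\sigma^3-T-1\ge-7\sigma^4.$$

Thus $W\ge-7\sigma^4\ge-7q$, which completes the proof of (a). ∎

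### C.3 Proof of Proposition C.1

It remains to remove the stationary points that lie away from the trajectory. Take $k$, $W$ and $(x_t)$ from Lemma C.3, and put
$$Z_i=\{x_t^{(i)}:t\le T\}\subset[0,\infty).$$
Fix a smooth probability density supported in $(-\frac16,\frac16)$. Let $\chi_i$ be its convolution with the indicator of $\{z:\operatorname{dist}(z,Z_i)\ge\frac16\}$. Then $0\le\chi_i\le1$, and the first three derivatives of $\chi_i$ have universal bounds. Also $\chi_i=0$ on $Z_i$, and $\chi_i=1$ at distance at least $\frac13$ from $Z_i$. Define
$$f(x,y)=H_k(x)+W(x^{(k)})+\sum_{i=1}^k\chi_i(x^{(i)})\sin y^{(i)}.$$

*Property 1.* We have $f(0)\le0$ and $f\ge-5n-7q-n=-25q$. Apart from $W$, the terms of $f$ fall into three groups: the odd terms of $H_k$, the even terms of $H_k$, and the sine terms. Within a group, the terms depend on disjoint sets of variables and have universally bounded derivatives. The second and third derivatives of each group therefore have operator norm $O(1)$. Lemma C.3(a) supplies the bounds for $W$.

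*Property 2.* For $t\le T$, the sine terms have zero gradient at $(x_t,0)$. By induction, the run on $f$ is $(x_t,0)$ through time $T$. The claim follows from Lemma C.3(b).

*Property 3.* Consider a point $(x,0)$. If $\operatorname{dist}(x^{(i)},Z_i)\ge\frac13$ for some $i\le k$, then $\partial f/\partial y^{(i)}=1$. Otherwise $x^{(i)}>-\frac13$ for every $i\le k$, and there are two cases.

- Some $i<k$ has $x^{(i)}<2$. For the smallest such $i$, we have $\Psi(x^{(i-1)})=\Phi'(x^{(i)})=1$. By (16), $-\partial f/\partial x^{(i)}\ge1$.
- There is no such $i$. Then $\Psi(x^{(k-1)})=1$, and Lemma C.3(c) gives $-\partial f/\partial x^{(k)}=\Phi'(x^{(k)})-W'(x^{(k)})\ge1$.

In every case $\|\nabla f(x,0)\|\ge1$. ∎

### C.4 Proof of Theorem 3.5

Put
$$\rho=\sqrt{2C_0}\,r,\qquad q=\Big\lfloor\frac{N}{50\sqrt{2C_0}}\Big\rfloor,\qquad \sigma=\Big\lfloor\min\Big\{\frac{\Lambda}{\sqrt{2C_0}},\Big(\frac q2\Big)^{1/4}\Big\}\Big\rfloor,\qquad d=6q.$$
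If the universal constant $C$ is large enough, then $q\ge16$, $\sigma\ge1$ and $q>\sigma^4$. Also $d\le N$.

Given a method with coefficients $a_{t,s}$, apply Proposition C.1 to the coefficients $2\epsilon a_{t,s}/\rho$, and set
$$F(x)=2\epsilon\rho\,f(x/\rho),\qquad x\in\mathbb R^d.$$
The run of the given method on $F$ is $\rho$ times the run of the rescaled method on $f$. By Property 1,
$$\|\nabla^2F\|\le\frac{2\epsilon C_0\sigma}{\rho}\le L_0,\qquad \|\nabla^3F\|\le\frac{2\epsilon C_0}{\rho^2}=M_0,\qquad F(0)-F^*\le50\epsilon\rho q\le\Delta.$$
By Properties 2 and 3, $\|\nabla F\|\ge2\epsilon$ on the span of all gradients observed through time $\lfloor q\sigma/8\rfloor$. Finally, for a universal $c>0$,
$$\Big\lfloor\frac{q\sigma}{8}\Big\rfloor\ge cN\min\{\Lambda,N^{1/4}\}=c\min\big\{\Delta L_0\epsilon^{-2},\ \Delta^{5/4}M_0^{5/8}\epsilon^{-15/8}\big\}.\qquad∎$$
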